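# Sherali-Adams Approximation Schemes for Dense Problems of Bounded Rademacher Dimension and for Metric Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Yoshida and Zhou showed that, for fixed arity $k$ and fixed density, $O(\log q/\epsilon^2)$ rounds of the Sherali-Adams hierarchy approximate dense and locally dense Max-$k$-CSP over $q$ labels within additive error $\epsilon$. We prove that $O(k^2K\min\{d,\log q\}/\epsilon^2)$ rounds suffice. Here $K=1/\Delta$ for $\Delta$-dense instances, $K=4k/\Delta$ for $\Delta$-locally dense instances, and $d$ is a Rademacher dimension of the payoffs, which is at most a constant times their VC dimension. In particular, dense unique games and dense projection games need a number of rounds that is independent of the alphabet. For fixed $k$, the same bound holds under cardinality and permutation constraints. We also give a randomized quasi-polynomial-time approximation scheme for maximum hypergraph isomorphism when both hypergraphs are undirected and locally dense. This covers the maximum quadratic assignment problem with two metrics. If one of the two metrics is Euclidean or $\ell_1$, in any dimension, the scheme runs in polynomial time.

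**Keywords** Sherali-Adams hierarchy, approximation schemes, constraint satisfaction problems, assignment problems, locally dense instances, Rademacher complexity

## 1 Introduction

An instance of Max-$k$-CSP has $n$ variables, a domain of $q$ labels, and a distribution over constraints on $k$ variables each. The goal is to label the variables so as to maximize the expected payoff. In the maximum assignment problem (Max-$k$-AP), the labels are the variables themselves and the labeling must be a permutation.

Both problems are hard to approximate in general, but become easier when the constraints are spread out. For fixed $k$ and $q$, Arora, Karger and Karpinski [3] gave a polynomial-time approximation scheme for *dense* Max-$k$-CSP. De la Vega et al. [16] extended this to *locally dense* instances, which include those whose weights form a metric. For dense Max-$k$-AP, Arora, Frieze and Kaplan [2] gave a quasi-polynomial-time scheme.

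### 1.1 The Sherali-Adams hierarchy on dense instances

The $r$-round Sherali-Adams relaxation [14] is a linear program of size $(nq)^{O(r)}$. It asks for mutually consistent distributions over the labelings of all sets of at most $r$ variables. De la Vega and Kenyon-Mathieu [17] showed that constantly many rounds approximate dense Max-Cut.

Yoshida and Zhou [19] showed that the hierarchy handles all the problems above. Their main theorem gives additive error $\epsilon$ after
$$O\big(k^24^k\log q/(\Delta\epsilon^2)\big)$$
rounds on $\Delta$-dense and $\Delta$-locally dense instances. For dense instances, the correlation bound of Manurangsi and Raghavendra [11] reduces this to $O(k^2\log q/(\Delta\epsilon^2))$.

These proofs charge the correlations between variables to the entropy of a label. They therefore pay $\log q$ whatever the constraints are, and give only quasi-polynomial time when the alphabet is part of the input. For unrestricted payoffs the number of rounds must grow with $q$ [11]. We show that this growth is controlled by the complexity of the payoffs.

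### 1.2 Our results

We use two parameters, both defined in Section 2.

The first is the *diffuseness* $K$ of the constraint distribution. A $\Delta$-dense distribution is $(1/\Delta)$-diffuse, and a $\Delta$-locally dense one is $(4k/\Delta)$-diffuse.

The second is the *Rademacher dimension* $d$ of the payoffs. It is at most a constant times their VC dimension. It equals $1$ for payoffs that are inner products of unit vectors, whatever their VC dimension.

Our main theorem is the following.

**Theorem 1 (Informal version of Theorem 5)** *On $K$-diffuse instances of Max-$k$-CSP with payoffs in $[0,1]$ of Rademacher dimension at most $d$, the Sherali-Adams relaxation has additive integrality gap at most $\epsilon$ after $O(k^2K\min\{d,\log q\}/\epsilon^2)$ rounds.*

The theorem comes with a randomized rounding algorithm, as do those below. For $\Delta$-dense or $\Delta$-locally dense instances, it gives the following bounds over every alphabet:

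- $O(1/(\Delta\epsilon^2))$ rounds for unique games and projection games (Label Cover);
- $O(\log(2t)/(\Delta\epsilon^2))$ rounds for 2-CSPs in which each label of the second variable is compatible with at most $t$ labels of the first;
- $O_k(1/(\Delta\epsilon^2))$ rounds for constraints that depend only on the order of the labels.

These problems thus have additive approximation schemes that run in time polynomial in both $n$ and $q$.

Next we prescribe how often each label must be used. Bisection is the simplest example.

**Theorem 2 (Informal version of Theorem 6)** *In the setting of Theorem 1, with any prescribed label counts, $O(k^2K(k+\min\{d,\log q\})/\epsilon^2)$ rounds give additive error $\epsilon$.*

Using each label exactly once gives the assignment problem.

**Theorem 3 (Informal version of Theorem 7)** *For fixed $k$ and fixed density, $O(\min\{d,\log n\}/\epsilon^2)$ rounds give additive error $\epsilon$ for dense Max-$k$-AP of Rademacher dimension at most $d$. The same holds for maximum hypergraph isomorphism between a locally dense hypergraph and a dense one, where $d$ is the dimension of the dense one alone.*

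#### 1.2.1 New algorithmic guarantees

In Maximum $k$-Hypergraph Isomorphism we are given two weighted hypergraphs, and we seek a bijection between their vertices that maximizes the sum of the products of matched weights. For $k=2$ this is the maximum quadratic assignment problem. The scheme of [19] needs one of the two hypergraphs to be dense. For undirected hypergraphs we remove this requirement.

**Theorem 4 (Informal version of Theorem 8)** *For fixed $k$ and fixed local density, $O(\log n/\epsilon^2)$ rounds give a $(1-\epsilon)$-approximation to Maximum $k$-Hypergraph Isomorphism when both hypergraphs are undirected and locally dense. If $k=2$ and one of the weight functions is of negative type, then $O(1/\epsilon^2)$ rounds suffice.*

Hence maximum quadratic assignment with two arbitrary metrics can be approximated within a factor $1-\epsilon$ in time $n^{O(\log n/\epsilon^2)}$. If one metric is Euclidean or $\ell_1$, the time is $n^{O(1/\epsilon^2)}$. Neither bound depends on the dimension or the aspect ratio.

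### 1.3 Proof overview

As in [4, 13, 19], we condition the LP solution on the labels of a random sample and then round the single-variable marginals. Those works show that the conditioned variables are nearly independent. We show only that the payoffs cannot detect their dependence.

Fix all arguments of a payoff but one. Its average over the remaining variable can be estimated from the sample, or from a second sample on which we do not condition. Because the local distributions are consistent, the two samples are exchangeable. Symmetrization therefore bounds the difference of the two estimates by a Rademacher average, even though the labels do not come from any global assignment. A hybrid argument then decouples the $k$ positions one at a time.

To obtain a permutation, we draw many permutations with the right marginals and merge them in pairs along short alternating paths. Collisions between two positions of a constraint are rarer in the early merges, so those merges can use longer paths. The losses then form a geometric series.

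When both hypergraphs are only locally dense, the payoffs are unbounded. We bound both errors in terms of the value of a linear assignment problem between the two degree sequences, and show that this value is $O(k)$ times the optimum.

### 1.4 Comparison to previous works

Theorem 1 is never worse, up to a constant factor, than the bounds of [19] and [11]. For dense instances with unrestricted payoffs, its worst case is the bound of [11], and we claim no gain there. The gains are these:

- $\log q$ is replaced by $d$ whenever $d$ is smaller.
- $1/\Delta$ is replaced by $K$, which can be much smaller.
- For locally dense instances, the factor $k^24^k$ becomes $k^3$.

The $\log q$ half of the theorem (Lemma 5) is the entropy argument of [8, 11], adapted to diffuse distributions. For bisection, the formal statement in [19, Theorem 8] uses $O(\epsilon^{-4})$ rounds, and Theorem 2 uses $O(\epsilon^{-2})$.

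The closest work on dimension parameters is by Dahan, Grohe, Neuen and Novotný [9], who introduced VC dimension into dense assignment problems. By refining the algorithm of [2], they approximate quadratic assignment with bounded coefficients and VC dimension $d$ in time $n^{O((d+\log(1/\epsilon))/\epsilon^2)}$. They also sketch an extension to higher degree. Theorem 3 obtains $n^{O(d/\epsilon^2)}$ from the standard LP hierarchy, by a randomized algorithm. It also allows one hypergraph to have unbounded weights and unbounded dimension.

Subsampling theorems also bound the integrality gap. For fixed arity and alphabet, $O(\epsilon^{-2})$ random variables determine the optimum of a dense instance within $\epsilon$ [5]; see [6] for Max-Cut. The proof in [5] also uses symmetrization. For growing parameters, $\tilde O(k^{12}\log^2q/\epsilon^6)$ variables suffice [7]. Section 8 shows that subsampling cannot give an alphabet-free bound, even for unique games.

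For maximum quadratic assignment with one metric and one arbitrary nonnegative matrix, constant-factor approximations are known [1, 12]. We know of no earlier approximation scheme for two general metrics.

Estimating averages from a labeled sample goes back to [3], and the double-sample argument to Vapnik and Chervonenkis [15]. Merging permutations along broken cycles is due to [2, 19].

### 1.5 Organization

Section 2 contains the definitions. Section 3 analyzes conditioning, and Section 4 states the rounding lemmas. Section 5 gives the formal theorems. Section 6 proves the merging lemma, and Section 7 treats two locally dense hypergraphs. Section 8 gives a gap instance for subsampling.

## 2 Preliminaries

Throughout, $n=|V|$, $q=|D|\ge2$, $k\ge2$ and $\epsilon\in(0,1]$. The symbols $\sigma_1,\sigma_2,\dots$ denote independent uniform signs, independent of everything else. The Euclidean norm of a vector $w$ is $|w|$.

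For a position $i\in[k]$ and $T\in V^{[k]\setminus\{i\}}$, we write $(T,v)$ for the $k$-tuple obtained by inserting $v$ at position $i$. We use the same notation for tuples of labels.

*Probability theoretic notions:* We use three standard facts.

1. The total variation distance between two distributions is at most $\sqrt{d_{KL}/2}$ (Pinsker's inequality).
2. The largest absolute value among $N$ sums $\sum_{j\le\ell}\sigma_jt_j$, each with coefficients in $[-1,1]$, has expectation at most $\sqrt{2\ell\ln(2N)}$.
3. Let $\mathcal A$ be a set system of VC dimension at most $d_0$, where $d_0\ge1$. For any points $z_j$ and reals $w_j$,
$$\mathbf E\max_{A\in\mathcal A}\Big|\sum_j\sigma_jw_j\mathbf 1[z_j\in A]\Big|\le O(\sqrt{d_0})\,|w|.\tag{1}$$

To see (1), give $z_j$ mass $w_j^2/|w|^2$. The $L_2$ covering number of $\mathcal A$ at radius $\eta$ is at most $(2/\eta)^{O(d_0)}$, and Dudley's entropy integral gives the bound [18, Theorems 8.3.18 and 8.1.3].

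*Constraint satisfaction problems:* An instance $\mathcal I=(V,\omega,P)$ consists of a scope distribution $\omega$ on $V^k$ and payoffs $P_S:D^k\to[0,1]$ for $S\in V^k$. The value of $\alpha:V\to D$ is
$$\mathbf{val}(\alpha)=\mathbf E_{S\sim\omega}P_S(\alpha(S)).$$
The instance may also have *cardinality constraints*. These are nonnegative integers $(m_a)_{a\in D}$ summing to $n$, and they require each label $a$ to be used exactly $m_a$ times. The largest value of a feasible assignment is $\mathbf{opt}$.

A solution $\mu$ to the $r$-round Sherali-Adams relaxation consists of a distribution $\mu_Q$ on $D^Q$ for each $Q\subseteq V$ with $|Q|\le r$. These distributions must be consistent under restriction. Under cardinality constraints we also require
$$\sum_{v\in V}\Pr_{\alpha\sim\mu_{Q\cup\{v\}}}[\alpha|_Q=\beta,\ \alpha(v)=a]=m_a\,\mu_Q(\beta)\qquad(|Q|<r,\ \beta\in D^Q,\ a\in D).\tag{2}$$
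Conditioning on an event $\alpha|_Q=\beta$ of positive probability gives an $(r-|Q|)$-round solution.

Let $\mathcal X$ be the set of nonnegative $V\times D$ matrices with row sums $1$ and, under cardinality constraints, column sums $m_a$. The single-variable marginals of any solution with at least one round form a matrix in $\mathcal X$.

For a function $c:V^k\times D^k\to\mathbb R$, and writing $S=(v_1,\dots,v_k)$, define
$$L_c(\mu)=\sum_S\mathbf E_{\alpha\sim\mu_S}\,c(S,\alpha(S)),\qquad \Phi_c(x)=\sum_{S,\lambda}c(S,\lambda)\prod_{i=1}^kx_{v_i,\lambda_i}.$$
The *objective function* of $\mathcal I$ is $c(S,\lambda)=\omega(S)P_S(\lambda)$. For this $c$ we write $\mathbf{val}_{\rm LP}(\mu)=L_c(\mu)$ and $\Phi=\Phi_c$. At the 0/1 matrix of an assignment, $\Phi$ equals the value of that assignment.

*Assignment problems:* Following [19], a $k$-AP instance is a distribution $\omega$ on $V^k\times V^k$, and a permutation $\pi$ has value $n^k\sum_S\omega(S,\pi(S))$. Its relaxation is the one above, with $D=V$, all $m_a=1$, and objective function $c=n^k\omega$. Hypergraph isomorphism is the case $\omega(S,\lambda)=\omega'(S)\omega''(\lambda)$.

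*Density conditions:* Let $\Delta\in(0,1]$. A distribution on a finite set $\Omega$ is *$\Delta$-dense* if no point has mass above $1/(\Delta|\Omega|)$. A distribution $\omega$ on $V^k$ with marginals $\omega_1,\dots,\omega_k$ is *$\Delta$-locally dense* if
$$\Delta\,\omega(v_1,\dots,v_k)\le n^{1-k}\sum_j\omega_j(v_j)\quad\text{for all }(v_1,\dots,v_k).$$
By the triangle inequality, a normalized metric is $1$-locally dense.

**Definition 1** A distribution $\omega$ on $V^k$ is *$K$-diffuse* if there are a distribution $\nu$ on $V$ with full support and, for each $2\le i\le k$, a distribution $\rho_i$ on $V^{[k]\setminus\{i\}}$ such that
$$\omega(T,v)\le K\rho_i(T)\,\nu(v)\quad\text{for all }T\text{ and }v.$$

**Lemma 1** *A $\Delta$-dense distribution is $(1/\Delta)$-diffuse. A $\Delta$-locally dense distribution is $(4k/\Delta)$-diffuse.*

*Proof* In the first case take $\nu$ and $\rho_i$ uniform. In the second case take
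$$\nu(v)=\frac1{2n}+\frac1{2k}\sum_j\omega_j(v),\qquad \rho_i(T)=\frac1{2n^{k-1}}+\frac{1}{2(k-1)n^{k-2}}\sum_{j\ne i}\omega_j(T_j).$$
Keeping only the cross terms of the product gives
$$\rho_i(T)\nu(v)\ge\frac{\omega_i(v)+\sum_{j\ne i}\omega_j(T_j)}{4kn^{k-1}}\ge\frac{\Delta\,\omega(T,v)}{4k}.\qquad\square$$

The parameter $K$ can be far below $1/\Delta$. Suppose that $\omega$ is uniform on its support, and that every $(k-1)$-tuple that extends to a scope does so in at least $n/K$ ways. Then $\omega$ is $K$-diffuse. For the $k$-cliques of a random graph of constant density $p$, this gives $K\approx p^{-(k-1)}$, whereas $1/\Delta\approx p^{-\binom k2}$.

*Rademacher dimension:* Fix a position $i$ and a tuple $T$. Each labeling $\lambda$ of the other positions defines a function $(v,b)\mapsto P_{(T,v)}(\lambda,b)$ on $V\times D$. We measure the complexity of this family of functions.

**Definition 2** The payoffs have *Rademacher dimension at most $d$*, where $d\ge1$, if for all $2\le i\le k$, all $T$, all finite sequences of pairs $(u_j,b_j)\in V\times D$ and all reals $w_j$,
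$$\mathbf E\max_\lambda\Big|\sum_j\sigma_jw_jP_{(T,u_j)}(\lambda,b_j)\Big|\le\sqrt d\,|w|.$$
We put $d^*=\min\{d,\log_2q\}$.

Nothing is required of the first position.

**Lemma 2**

*(a) Suppose that for all $i\ge2$, all $T$ and all $\tau\in[0,1]$, the sets $\{(v,b):P_{(T,v)}(\lambda,b)>\tau\}$, indexed by $\lambda$, have VC dimension at most $d_0$, where $d_0\ge1$. Then one can take $d=O(d_0)$.*

*(b) Suppose that for all $i\ge2$ and all $T$ there are vectors of norm at most $1$ with $P_{(T,v)}(\lambda,b)=\langle\phi_\lambda,\psi_{v,b}\rangle$. Then one can take $d=1$.*

*(c) Suppose that $k=2$, the payoffs are 0/1-valued, and in each constraint each label of the second variable is compatible with at most $t$ labels of the first. Then one can take $d=O(\log(2t))$.*

*(d) Suppose that $D$ is linearly ordered and each $P_S$ depends only on the relative order of its arguments. Then one can take $d=O(k\log k)$.*

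*Proof* For (a), write $P=\int_0^1\mathbf 1[P>\tau]\,d\tau$ and apply (1) for each $\tau$.

For (b), the maximum is at most $|\sum_j\sigma_jw_j\psi_{u_j,b_j}|$. The second moment of this quantity is at most $|w|^2$.

For (c), if $m\ge1$ points are shattered, then the first of them lies in at least $2^{m-1}$ of the sets. Hence $2^{m-1}\le t$, and (a) applies.

For (d), the trace of a set on $m$ points is determined by the order of the $k-1$ entries of $\lambda$ relative to one another and to the $m$ labels. There are at most $(2m+2k)^{k-1}$ such orders. A shattered set therefore has $m=O(k\log k)$, and (a) applies. $\square$

Projection games, and in particular unique games, are the case $t=1$ of (c), with the projected variable written first in each scope. Unused scopes are given payoff $0$.

## 3 Conditioning operations for the Sherali-Adams hierarchy

Fix a solution $\mu$ and a distribution $\nu$ on $V$ with full support. A *sample of size $\ell$* is generated as follows. Draw $u_1,\dots,u_\ell$ independently from $\nu$, and draw $\alpha\sim\mu_{\{u_1,\dots,u_\ell\}}$. The sample is $Z=(z_1,\dots,z_\ell)$, where $z_j=(u_j,\alpha(u_j))$.

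A sample is an exchangeable sequence. By consistency, each of its subsequences is again a sample. We write $x^Z\in\mathcal X$ for the matrix of marginals of $\mu$ conditioned on the labels in $Z$.

### 3.1 Symmetrization

Let $c:V^k\times D^k\to\mathbb R$ be arbitrary, and let $2\le i\le k$. We consider real arrays $\xi=(\xi_{T,\lambda})$ indexed by $T\in V^{[k]\setminus\{i\}}$ and $\lambda\in D^{[k]\setminus\{i\}}$, with the seminorm
$$\|\xi\|=\max_{y\in\mathcal X}\ \sum_T\sum_{a\in D}y_{T_1,a}\max_{\lambda:\lambda_1=a}|\xi_{T,\lambda}|.$$
A pair $(v,b)\in V\times D$ defines the array
$$F_i(v,b)_{T,\lambda}=\frac{c((T,v),(\lambda,b))}{\nu(v)}.$$

**Lemma 3** *Let $\mu$ be a $(2\ell+k)$-round solution and let $Z$ be a sample of size $\ell$. Then*
$$\big|L_c(\mu)-\mathbf E\,\Phi_c(x^Z)\big|\le\frac4\ell\sum_{i=2}^k\mathbf E\,\Big\|\sum_{j=1}^\ell\sigma_jF_i(z_j)\Big\|.$$

*Proof* For $i\in[k]$ and a scope $S$, label $S$ as follows. First draw $Z$. Draw the labels of positions $1,\dots,i$ jointly from $\mu$ conditioned on $Z$. Draw the label of each later position independently from its row of $x^Z$. Let $H_i$ be the expected value of $c$ under this labeling, summed over $S$. Then $H_k=L_c(\mu)$ and $H_1=\mathbf E\,\Phi_c(x^Z)$.

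Fix $i\ge2$. Extend $Z$ to a sample $(Z,Z')$ of size $2\ell$, and put
$$\bar F=\frac1\ell\sum_jF_i(z_j),\qquad \bar F'=\frac1\ell\sum_jF_i(z'_j),\qquad \xi=\bar F'-\bar F.$$
For each $T$, define two random labelings $\lambda^T$ and $\kappa^T$ of the positions other than $i$.

- In both, the positions after $i$ are drawn independently from the rows of $x^Z$.
- In $\lambda^T$, the positions before $i$ are drawn jointly from $\mu$ conditioned on $(Z,Z')$.
- In $\kappa^T$, the positions before $i$ are drawn jointly from $\mu$ conditioned on $Z$ alone. Thus $\kappa^T$ is independent of $Z'$ given $Z$.

By consistency, $(Z,\lambda^T)$ and $(Z,\kappa^T)$ have the same law. Hence
$$\mathbf E\,\bar F_{T,\lambda^T}=\mathbf E\,\bar F_{T,\kappa^T}.\tag{3}$$

The variable $u'_j$ has law $\nu$ and is independent of $Z$. Condition on $Z$ and on $u'_j=v$. The label of $v$ together with $\lambda^T$ is then distributed as the labeling of $(T,v)$ in the definition of $H_i$. The label of $v$ together with $\kappa^T$ is distributed as in the definition of $H_{i-1}$. The probability $\nu(v)$ cancels the denominator of $F_i$, so
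$$H_i=\sum_T\mathbf E\,\bar F'_{T,\lambda^T},\qquad H_{i-1}=\sum_T\mathbf E\,\bar F'_{T,\kappa^T}.$$
Together with (3), this gives
$$H_i-H_{i-1}=\sum_T\mathbf E\,\xi_{T,\lambda^T}-\sum_T\mathbf E\,\xi_{T,\kappa^T}.$$

Given $(Z,Z')$, the array $\xi$ is fixed. The first label of $\lambda^T$ follows row $T_1$ of $x^{(Z,Z')}$, and the first label of $\kappa^T$ follows row $T_1$ of $x^Z$. Both matrices lie in $\mathcal X$. So each of the two sums has absolute value at most $\mathbf E\|\xi\|$.

Finally, swapping $z_j$ and $z'_j$ for any set of indices $j$ preserves the law of $(Z,Z')$. Therefore
$$\mathbf E\|\xi\|=\frac1\ell\,\mathbf E\Big\|\sum_j\sigma_j\big(F_i(z'_j)-F_i(z_j)\big)\Big\|\le\frac2\ell\,\mathbf E\Big\|\sum_j\sigma_jF_i(z_j)\Big\|.$$
Summing over $i$ completes the proof. $\square$

Renumbering the positions changes neither $L_c$ nor $\Phi_c$. So any position can play the role of the first one in Lemma 3.

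### 3.2 The diffuse case

In this subsection $\omega$ is $K$-diffuse, and samples are drawn using the distribution $\nu$ of Definition 1. Cardinality constraints may or may not be present.

**Lemma 4** *Suppose the payoffs have Rademacher dimension at most $d$. Let $\mu$ be a $(2\ell+k)$-round solution and let $Z$ be a sample of size $\ell$. Then*
$$\mathbf E\,\Phi(x^Z)\ge\mathbf{val}_{\rm LP}(\mu)-4k\sqrt{Kd/\ell}.$$

*Proof* Fix $i\ge2$, and let $\xi=\sum_j\sigma_jF_i(z_j)$. The rows of a matrix in $\mathcal X$ sum to $1$, so $\|\xi\|\le\sum_T\max_\lambda|\xi_{T,\lambda}|$. For each $T$, apply Definition 2 with $w_j=\omega(T,u_j)/\nu(u_j)$. By Jensen's inequality and then Definition 1,
$$\mathbf E\max_\lambda|\xi_{T,\lambda}|\le\Big(d\ell\sum_v\frac{\omega(T,v)^2}{\nu(v)}\Big)^{1/2}\le\Big(d\ell K\rho_i(T)\sum_v\omega(T,v)\Big)^{1/2}.$$
Summing over $T$ and using Cauchy–Schwarz gives $\mathbf E\|\xi\|\le\sqrt{d\ell K}$. Now apply Lemma 3. $\square$

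**Lemma 5** *Let $\mu$ be an $(\ell+k)$-round solution. Let $t$ be uniform in $\{0,\dots,\ell-1\}$ and let $Z$ be a sample of size $t$. Then*
$$\mathbf E\,\Phi(x^Z)\ge\mathbf{val}_{\rm LP}(\mu)-\tfrac k2\sqrt{K\ln q/\ell}.$$

*Proof* For $i\ge2$, let $T_{<i}$ be the first $i-1$ entries of $T$, and define
$$J_i(T,v)=\mathbf E_{t,u_1,\dots,u_t}\,I\big(\alpha(T_{<i});\alpha(v)\mid\alpha(u_1),\dots,\alpha(u_t)\big).$$
Here mutual information is computed in the local distribution. By the chain rule, for every $T$,
$$\mathbf E_{v\sim\nu}J_i(T,v)=\frac1\ell\,\mathbf E_{u_1,\dots,u_\ell}\,I\big(\alpha(T_{<i});\alpha(u_1),\dots,\alpha(u_\ell)\big)\le\frac{(i-1)\ln q}{\ell}.$$
Since $J_i\ge0$, Definition 1 gives $\mathbf E_{S\sim\omega}J_i(S)\le K(i-1)\ln q/\ell$.

Consider the divergence of the law of $\alpha(S)$ given $Z$ from the product of its marginals. Its expectation over $Z$ is $\sum_{i\ge2}J_i(S)$. The average of this over $S\sim\omega$ is at most $Kk^2\ln q/(2\ell)$. Conditioning preserves the LP value in expectation, and the payoffs lie in $[0,1]$. The lemma follows from the inequalities of Pinsker and Jensen. $\square$

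Call a variable $v$ *heavy* if $\nu(v)>1/\ell$, and *light* otherwise.

**Corollary 1** *Suppose the payoffs have Rademacher dimension at most $d$. From a $(3\ell+k)$-round solution $\mu$ one can sample a matrix $x\in\mathcal X$ in which the rows of all heavy variables are integral, and*
$$\mathbf E\,\Phi(x)\ge\mathbf{val}_{\rm LP}(\mu)-4k\sqrt{Kd^*/\ell}.$$

*Proof* There are fewer than $\ell$ heavy variables. Draw their labels from $\mu$ and condition on them. This preserves the LP value in expectation and leaves at least $2\ell+k$ rounds. Then apply Lemma 4 if $d\le\log_2q$, and Lemma 5 otherwise. $\square$

## 4 Rounding the marginals

### 4.1 Constraint satisfaction problems

**Lemma 6** *Suppose that $\omega$ is $K$-diffuse and there are no cardinality constraints. Let $x\in\mathcal X$ have integral rows at all heavy variables, and draw each $\alpha(v)$ independently from row $v$. Then*
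$$\mathbf E\,\mathbf{val}(\alpha)\ge\Phi(x)-\tbinom k2K/\ell.$$

*Proof* If no light variable occurs twice in $S$, then $\alpha(S)$ has the product law used in $\Phi$. For $j<i$, the scopes in which $v_i=v_j$ is light have mass at most
$$\sum_{T:\,T_j\text{ light}}K\rho_i(T)\nu(T_j)\le K/\ell.\qquad\square$$

### 4.2 Assignment problems and cardinality constraints

Suppose first that $|D|=n$ and every label must be used exactly once. An *edge* is a pair in $V\times D$, and we regard $c$ as a function of $k$ edges. Let $\mathcal Y$ be the set of nonnegative $V\times D$ matrices whose row and column sums are at most $1$.

Let $x$ be doubly stochastic, and consider a list of $M$ matchings, not necessarily perfect, in the support of $x$. A *copy* is an occurrence of an edge in the list. An *$(M,L)$-configuration* is such a list together with disjoint sets of copies, called *pieces*. Each piece must have at most $2L$ copies, and must contain no copy of an edge $e$ with $x_e=1$.

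A tuple of copies $(f_1,\dots,f_k)$ *collides* if $f_i$ and $f_j$ lie in the same piece for some $i\ne j$. This includes the case that $f_i=f_j$ lies in a piece. The *collision weight* of the configuration is
$$M^{-k}\sum_{(f_1,\dots,f_k)\text{ collides}}c(f_1,\dots,f_k).$$

The next lemma is proved in Section 6.

**Lemma 7** *Let $c\ge0$, let $x$ be doubly stochastic, and let $\Gamma,\gamma>0$. Suppose that $\Phi_c\le\Gamma$ on $\mathcal Y$, and that for all $M,L\ge1$ every $(M,L)$-configuration has collision weight at most $\gamma L/M$. Then in time polynomial in $n$, $k$ and $\Gamma/\gamma$ one can sample a perfect matching $\pi$ with*
$$\mathbf E\,\Phi_c(\pi)\ge\Phi_c(x)-6\sqrt{k\Gamma\gamma}-\gamma.$$

**Lemma 8** *Suppose that $\omega$ is $K$-diffuse and the instance has cardinality constraints. Let $x\in\mathcal X$ have integral rows at all heavy variables. Then in time polynomial in $n$, $q$, $k$ and $\ell$ one can sample a feasible assignment $\alpha$ with*
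$$\mathbf E\,\mathbf{val}(\alpha)\ge\Phi(x)-6\sqrt{k^3K/\ell}-k^2K/\ell.$$

*Proof* Replace each label $a$ by $m_a$ slots with the same payoffs. Give each heavy variable its own slot of its label. For each light $v$, spread $x_{v,a}$ evenly over the remaining slots of $a$. The resulting matrix is doubly stochastic and has the same value of $\Phi$. Its perfect matchings correspond to feasible assignments.

We apply Lemma 7 with $\Gamma=1$. Pieces contain only edges at light variables. Fix $j<i$, and fix all the copies in a tuple except $f_i$. Let $T$ be their tuple of variables. At most $2L$ choices of $f_i$ lie in a common piece with $f_j$, and each has $c(f_1,\dots,f_k)\le K\rho_i(T)/\ell$.

Each variable is covered by at most $M$ copies, so each $T$ arises at most $M^{k-1}$ times. Hence the pair $(j,i)$ contributes at most $2KL/(M\ell)$ to the collision weight. Summing over pairs shows that we can take $\gamma=k^2K/\ell$. $\square$

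## 5 Putting things together

The rounding algorithms take $K$, $\nu$ and the bound $d$ as input. For dense and locally dense instances, Lemma 1 gives $K$ and $\nu$ explicitly. Applied to an optimal LP solution, each theorem bounds the integrality gap and gives a randomized approximation algorithm.

**Theorem 5** *Let $\mathcal I$ be a $k$-CSP instance without cardinality constraints. Suppose that its scope distribution is $K$-diffuse and its payoffs have Rademacher dimension at most $d$. Let*
$$\ell=\big\lceil25k^2K\min\{d,\log_2q\}/\epsilon^2\big\rceil.$$
*Then every solution $\mu$ to the $(3\ell+k)$-round Sherali-Adams relaxation can be rounded, in time $(nq)^{O(\ell)}$, to an assignment of expected value at least $\mathbf{val}_{\rm LP}(\mu)-\epsilon$.*

*Proof* Corollary 1 loses at most $4\epsilon/5$, and Lemma 6 loses at most $\epsilon^2/50$. $\square$

**Theorem 6** *The conclusion of Theorem 5 holds under arbitrary cardinality constraints, with a feasible output, if we take $\ell=\lceil64k^2K(k+d^*)/\epsilon^2\rceil$.*

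*Proof* By Corollary 1, Lemma 8 and Cauchy–Schwarz, the loss is at most
$$k\sqrt{K/\ell}\,\big(4\sqrt{d^*}+6\sqrt k\big)+\frac{k^2K}{\ell}\le\frac{\sqrt{52}}8\epsilon+\frac{\epsilon^2}{192}\le\epsilon.\qquad\square$$

**Theorem 7** *Let $\omega$ be a $k$-AP instance. In each of the following cases, every $r$-round solution $\mu$ can be rounded, in time $n^{O(r)}$, to a permutation of expected value at least $\mathbf{val}_{\rm LP}(\mu)-\epsilon$. Here $d^*=\min\{d,\log_2n\}$.*

*(a) The distribution $\omega$ is $\Delta$-dense, the payoffs $P_S(\lambda)=\Delta n^{2k}\omega(S,\lambda)$ have Rademacher dimension at most $d$, and*
$$r=O\big(k^2(k+d^*)/(\Delta\epsilon)^2\big).$$

*(b) We have $\omega=\omega'\cdot\omega''$, where $\omega'$ is $\Delta'$-locally dense and $\omega''$ is $\Delta$-dense, the payoffs $P_S(\lambda)=\Delta n^k\omega''(\lambda)$ have Rademacher dimension at most $d$, and*
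$$r=O\big(k^3(k+d^*)/(\Delta'\Delta^2\epsilon^2)\big).$$

*Proof* In both cases the payoffs lie in $[0,1]$, and the objective is $1/\Delta$ times that of a CSP with all $m_a=1$. Its scope distribution is uniform in (a) and is $\omega'$ in (b). Apply Lemma 1 and Theorem 6 with error $\Delta\epsilon$. $\square$

Call a distribution on $V^k$ *undirected* if it is invariant under permuting the positions and is supported on tuples of distinct vertices. A function $B$ on $V^2$ is of *negative type* if $B(w,w')=|\phi_w-\phi_{w'}|^2$ for some vectors $\phi_w$. Euclidean metrics and $\ell_1$ metrics are of negative type [10].

**Theorem 8** *There is an absolute constant $C$ such that the following holds. Let $\omega=\omega'\cdot\omega''$ be a $k$-AP instance in which $\omega'$ and $\omega''$ are undirected and $\omega'$ is $\Delta'$-locally dense. Suppose that one of the following holds.*

*(a) The distribution $\omega''$ is $\Delta''$-locally dense, and $\ell=\lceil Ck^{10}\ln n/(\Delta'\Delta''\epsilon)^2\rceil$.*

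*(b) We have $k=2$, the distribution $\omega''$ is of negative type, and $\ell=\lceil C/(\Delta'\epsilon)^2\rceil$.*

*Then every solution $\mu$ to the $(2\ell+k)$-round relaxation can be rounded, in time $n^{O(\ell)}$, to a permutation of expected value at least $\mathbf{val}_{\rm LP}(\mu)-\epsilon\cdot\mathbf{opt}$.*

The proof is in Section 7.

## 6 Proof of Lemma 7

The *value* of a list of $M$ matchings is $\Phi_c$ of their average. Equivalently, it is $M^{-k}\sum c(f_1,\dots,f_k)$, summed over all tuples of copies. The value is always at most $\Gamma$.

*The initial list.* By the Birkhoff–von Neumann theorem, we can sample perfect matchings with mean $x$ in polynomial time. Draw $M_0$ of them independently, where $M_0\ge1$ is the least power of two that is at least $k^2\sqrt{\Gamma/(k\gamma)}$.

Expand the value according to which $k$ members of the list supply the copies. A choice of $k$ distinct members contributes $M_0^{-k}\Phi_c(x)$ in expectation, and every other choice contributes a nonnegative amount. So the expected value is at least
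$$(1-k^2/M_0)\,\Phi_c(x)\ge\Phi_c(x)-\sqrt{k\Gamma\gamma}.$$

*Halving the list.* Suppose that the current list has $M\ge2$ members, and put $L=\lceil\sqrt{k\Gamma M/\gamma}\rceil$. Pair up the members, and merge each pair as follows.

1. Keep the edges that belong to both matchings.
2. The other edges form disjoint alternating paths and cycles. In each path or cycle, number the edges consecutively. Choose a uniformly random residue modulo $L$, and delete the edges whose numbers have that residue.
3. Call the connected components of the remaining alternating edges pieces. For each piece, toss an independent fair coin, and keep either its edges from the first matching or its edges from the second.

The result is a matching, since the pieces are vertex-disjoint from one another and from the common edges. Each copy is deleted with probability at most $1/L$.

A piece consists of at most two runs of at most $L-1$ consecutively numbered edges. Two runs occur only where the numbering of a cycle wraps around. An edge with $x_e=1$ lies in every initial matching, so it is always a common edge and is always kept. Hence the list and its pieces form an $(M,L)$-configuration.

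Give each old copy $f$ a multiplier $X_f$. It is $1$ for a copy of a common edge, $2$ for a copy kept from a piece, and $0$ otherwise. The new list has $M/2$ members, so its value is
$$M^{-k}\sum c(f_1,\dots,f_k)\,X_{f_1}\cdots X_{f_k}.$$
Fix the deletions. If a tuple has no deleted copy and does not collide, then its multipliers are independent with mean $1$. All other terms are nonnegative.

The tuples with a deleted copy have expected total weight at most $k\Gamma/L$. The expected loss of this step is therefore at most
$$\frac{k\Gamma}L+\frac{\gamma L}M\le2\sqrt{\frac{k\Gamma\gamma}M}+\frac\gamma M.$$

*The total loss.* We repeat the step until one matching remains. Over $M=2,4,8,\dots$ we have $\sum M^{-1/2}<5/2$ and $\sum M^{-1}\le1$. Including the initial list, the expected loss is at most $6\sqrt{k\Gamma\gamma}+\gamma$. Finally, extend the last matching arbitrarily to a perfect matching. Since $c\ge0$, this does not decrease $\Phi_c$. $\square$

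## 7 Proof of Theorem 8

Put $A=n^k\omega'$ and $B=n^k\omega''$. The objective function is $c(S,\lambda)=n^{-k}A(S)B(\lambda)$. Let $g(u)=n\omega'_1(u)$ and $h(w)=n\omega''_1(w)$ be the normalized degrees. Each has mean $1$ over $V$.

In case (b), write $B(w,w')=|\phi_w-\phi_{w'}|^2$, and translate the vectors so that $\sum_w\phi_w=0$. Then $h(w)=|\phi_w|^2+\frac1n\sum_{w'}|\phi_{w'}|^2$, and so
$$\frac1n\sum_w|\phi_w|^2=\frac12,\qquad|\phi_w|^2\le h(w).\tag{4}$$
Hence $B(w,w')\le2h(w)+2h(w')$, which means that $\omega''$ is $\Delta''$-locally dense with $\Delta''=1/2$.

In both cases, put $\delta=\Delta'\Delta''$. Local density says that $\Delta'A(S)\le\sum_sg(v_s)$, and similarly for $B$. Dividing each entry among its positions in proportion to the degrees, we can write
$$A=\sum_{s=1}^kA_s,\quad0\le A_s(S)\le\frac{g(v_s)}{\Delta'},\qquad B=\sum_{t=1}^kB_t,\quad0\le B_t(\lambda)\le\frac{h(\lambda_t)}{\Delta''}.\tag{5}$$

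All errors will be measured against
$$\Lambda=\max_{y\in\mathcal Y}\frac1n\sum_{u,w}y_{u,w}\,g(u)h(w).$$
The constant matrix $y=1/n$ shows that $\Lambda\ge1$. The maximum is attained at a permutation. For $y\in\mathcal Y$, any $m\ge1$, and any $s,t\in[m]$,
$$n^{-m}\sum_{(u_1,w_1),\dots,(u_m,w_m)}g(u_s)h(w_t)\prod_{i=1}^my_{u_i,w_i}\le\Lambda.\tag{6}$$
If $s=t$, this follows from the definition of $\Lambda$. If $s\ne t$, the sum factorizes and is at most $1$.

**Lemma 9** *We have $\Lambda\le2ek\cdot\mathbf{opt}$.*

*Proof* Let the permutation $\pi$ attain $\Lambda$. Form a set $R$ by including each vertex independently with probability $p=1/(2k)$. Let $\tau$ agree with $\pi$ on $R$ and be a uniformly random bijection from $V\setminus R$ to $V\setminus\pi(R)$.

Let $S$ and $\lambda$ each have distinct entries, with $\lambda_1=\pi(v_1)$. The vertices $v_j$ and $\pi^{-1}(\lambda_j)$ for $j\ge2$ are at most $2k-2$ in number, and none of them is $v_1$. With probability at least $p(1-p)^{2k-2}\ge p/e$, the set $R$ contains $v_1$ and none of these vertices. In that event, $\tau(S)=\lambda$ with probability at least $n^{1-k}$.

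Since $A$ and $B$ vanish on tuples with repeated entries,
$$\mathbf E\,\mathbf{val}(\tau)\ge n^{-k}\cdot\frac pe\,n^{1-k}\sum_u\big(n^{k-1}g(u)\big)\big(n^{k-1}h(\pi(u))\big)=\frac{\Lambda}{2ek}.\qquad\square$$

**Lemma 10** *From a doubly stochastic matrix $x$ one can sample, in polynomial time, a permutation of expected value at least $\Phi(x)-7k^4\Lambda/(\delta\sqrt n)$.*

*Proof* By (5) and (6), we can take $\Gamma=k^2\Lambda/\delta$ in Lemma 7.

Consider an $(M,L)$-configuration, and write $u(f)$ and $w(f)$ for the endpoints of a copy $f$. We claim that for all $s,t$ and all $i\ne j$,
$$(Mn)^{-k}\sum_{f_1,\dots,f_k}g(u(f_s))\,h(w(f_t))\,\mathbf 1[f_i,f_j\text{ lie in a common piece}]\le\frac{2L\Lambda}{Mn}.\tag{7}$$

Suppose first that one of $i,j$, say $i$, is not in $\{s,t\}$. Summing over $f_i$ gives a factor of at most $2L/(Mn)$. What remains is at most $\Lambda$, by (6) applied to the average of the list.

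Otherwise $\{i,j\}=\{s,t\}$, and each of the other positions contributes a factor of at most $1$. Let $N_{u,w}$ count the ordered pairs $(f,f')$ in a common piece with $u(f)=u$ and $w(f')=w$. The row and column sums of $N$ are at most $2LM$. Hence
$$\sum_{u,w}N_{u,w}\,g(u)h(w)\le2LMn\Lambda,$$
and dividing by $(Mn)^2$ gives (7).

Summing (7) over $s$, $t$ and $\{i,j\}$, and using (5), shows that we can take $\gamma=k^4\Lambda/(\delta n)$. The loss in Lemma 7 is then at most $7k^4\Lambda/(\delta\sqrt n)$. $\square$

**Lemma 11** *Let $Z$ be a sample of size $\ell$. Take $\nu(v)=(1+g(v))/(2n)$ in case (a), and take $\nu$ uniform in case (b). Then*
$$\mathbf{val}_{\rm LP}(\mu)-\mathbf E\,\Phi(x^Z)\le\begin{cases}16k^4\Lambda\sqrt{\ln n/\ell}\,/\,\delta&\text{in case (a)},\\[2pt] 12\Lambda/(\Delta'\sqrt\ell)&\text{in case (b)}.\end{cases}$$

*Proof* The quantity $L_c(\mu)-\mathbf E\,\Phi_c(x^Z)$ is linear in $c$. So we may split $c$ into terms and treat each term separately, using the same sample.

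*Case (a).* Apply Lemma 3 to the term $n^{-k}A_sB_t$, with position $t$ in the role of the first position. Fix $i\ne t$. Put $g_T=g(T_s)$ if $s\ne i$, and $g_T=1$ if $s=i$. Both $1/\nu(v)$ and $g(v)/\nu(v)$ are at most $2n$, so (5) gives
$$0\le F_i(v,b)_{T,\lambda}\le\frac{2\,g_T\,h(\lambda_t)}{\delta\,n^{k-1}}.$$

Let $\xi=\sum_j\sigma_jF_i(z_j)$. Each $|\xi_{T,\lambda}|$ is at most $Y$ times the right-hand side above, where $Y$ is the largest absolute value among $n^{2k-2}$ signed sums with coefficients in $[0,1]$. Thus $\mathbf EY\le\sqrt{4k\ell\ln n}$.

For every doubly stochastic $y$,
$$n^{1-k}\sum_T\sum_wy_{T_t,w}\,g_T\,h(w)\le\Lambda.$$
Indeed, this is the definition of $\Lambda$ if $s=t$, and otherwise the sum equals $1$. Hence $\|\xi\|\le2Y\Lambda/\delta$. Summing over $i$, $s$ and $t$ bounds the loss by
$$k^3\cdot\frac4\ell\cdot\frac{2\Lambda}\delta\sqrt{4k\ell\ln n}\le\frac{16k^4\Lambda}\delta\sqrt{\frac{\ln n}\ell}.$$

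*Case (b).* Expand $B(w,w')=|\phi_w|^2+|\phi_{w'}|^2-2\langle\phi_w,\phi_{w'}\rangle$. The first two terms each depend on a single label. They contribute no error, because $\mathbf E\,x^Z$ is the matrix of marginals of $\mu$. The rest of the objective is $-2(c_1+c_2)$, where
$$c_s((u,v),(w,w'))=n^{-2}A_s(u,v)\,\langle\phi_w,\phi_{w'}\rangle.$$

Apply Lemma 3 to $c_s$ with position $s$ first. We write out the case $s=1$; the other case is symmetric. By (5), the array $\xi=\sum_j\sigma_jF_2(z_j)$ has the form
$$\xi_{u,w}=\frac{g(u)}{\Delta'n}\langle\phi_w,\theta_u\rangle,\qquad\theta_u=\sum_j\sigma_j\,t_{u,j}\,\phi_{\alpha(u_j)},$$
where each $t_{u,j}\in[0,1]$ does not depend on the signs.

The variable $u_j$ is uniform and the marginals of $\mu$ are doubly stochastic, so $\alpha(u_j)$ is uniform. By (4), $\mathbf E|\theta_u|^2\le\ell/2$. By (4) and Cauchy–Schwarz,
$$\|\xi\|\le\frac1{\Delta'}\max_{y\in\mathcal X}\frac1n\sum_{u,w}y_{u,w}\,g(u)\sqrt{h(w)}\,|\theta_u|\le\frac{\sqrt\Lambda}{\Delta'}\Big(\frac1n\sum_ug(u)|\theta_u|^2\Big)^{1/2}.$$
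So $\mathbf E\|\xi\|\le\sqrt{\Lambda\ell/2}/\Delta'$. The total loss is at most $(16/\ell)\sqrt{\Lambda\ell/2}/\Delta'$, which is at most $12\Lambda/(\Delta'\sqrt\ell)$ because $\Lambda\ge1$. $\square$

*Proof (of Theorem 8)* If $n\le\ell$, then (2) with $Q=V$ shows that $\mu_V$ is supported on permutations. A draw from $\mu_V$ has expected value $\mathbf{val}_{\rm LP}(\mu)$.

Otherwise, draw $Z$ as in Lemma 11 and round $x^Z$ by Lemma 10. Since $n>\ell$, Lemma 9 shows that the total expected loss is at most $\mathbf{opt}$ times
$$O\big(k^5\sqrt{\ln n/\ell}\,/\,\delta\big)\ \text{ in case (a)},\qquad O\big(1/(\Delta'\sqrt\ell)\big)\ \text{ in case (b)}.$$
For $C$ large enough, both are at most $\epsilon$. $\square$

## 8 A gap instance for subsampling

One way to bound the $r$-round LP value is to compare it with the optima of the subinstances induced by $r$ variables. This comparison ignores the consistency between different local distributions. The following example shows that it cannot prove Theorem 5.

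**Proposition 1** *For all $2\le r\le n$ there is a unique game with one constraint on each pair of its $n$ variables, such that every set of $r$ variables induces a satisfiable subinstance, but no assignment satisfies more than $rn$ constraints.*

*Proof* Assign distinct powers of two $\gamma_{uv}$ to the pairs $u<v$, and choose an integer $p>\sum\gamma_{uv}$. The labels are the pairs $(R,t)$, where $R$ is an $r$-subset of $V$ and $t\in\mathbb Z_p$. If $u$ has label $(R,t)$, the constraint on $u<v$ requires $v$ to have label
$$\big(R,\ t+\gamma_{uv}\mathbf 1[\{u,v\}\not\subseteq R]\big).$$
This is a permutation of the labels. Giving the label $(R,0)$ to all members of $R$ satisfies the subinstance on $R$.

Now fix any assignment. The two endpoints of a satisfied constraint have the same set $R$. Each variable lies in at most $r-1$ satisfied constraints with $\{u,v\}\subseteq R$. The other satisfied constraints form a forest, since a cycle would give a signed sum of distinct $\gamma_{uv}$ that vanishes modulo $p$. So at most $n(r-1)/2+n-1\le rn$ constraints are satisfied. $\square$

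For fixed $r$, these instances have optimum $O(1/n)$, while every subinstance on $r$ variables has optimum $1$. They are $(1/4)$-dense and have Rademacher dimension $1$. By Theorem 5, their Sherali-Adams value after $O(1/\epsilon^2)$ rounds is at most $\epsilon+O(r/n)$, with the number of rounds independent of $r$ and of the alphabet.

## References

1. Arkin, E.M., Hassin, R., Sviridenko, M.: Approximating the maximum quadratic assignment problem. *Information Processing Letters* **77**, 13–16 (2001)
2. Arora, S., Frieze, A., Kaplan, H.: A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming* **92**(1), 1–36 (2002)
3. Arora, S., Karger, D., Karpinski, M.: Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences* **58**(1), 193–210 (1999)
4. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: *Proc. FOCS*, pp. 472–481 (2011)
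5. Bei, X., Wu, W.: The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468 (2026)
6. Bender, I., Krauthgamer, R.: Optimal sample complexity for Max-Cut. arXiv:2611.03205 (2026)
7. Bernasconi, M., Castiglioni, M., Celli, A., Farina, G., Malavolta, G.: A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203 (2026)
8. Brandão, F.G.S.L., Harrow, A.W.: Quantum de Finetti theorems under local measurements with applications. In: *Proc. STOC* (2013)
9. Dahan, A., Grohe, M., Neuen, D., Novotný, T.: Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584 (2026)
10. Deza, M., Laurent, M.: *Geometry of Cuts and Metrics*. Springer (1997)
11. Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. In: *Proc. ICALP* (2017). arXiv:1607.02986
12. Nagarajan, V., Sviridenko, M.: On the maximum quadratic assignment problem. *Mathematics of Operations Research* **34**(4), 859–868 (2009)
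13. Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: *Proc. SODA*, pp. 373–387 (2012)
14. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3**(3), 411–430 (1990)
15. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications* **16**(2), 264–280 (1971)
16. de la Vega, W.F., Karpinski, M., Kannan, R., Vempala, S.: Tensor decomposition and approximation schemes for constraint satisfaction problems. In: *Proc. STOC*, pp. 747–754 (2005)
17. de la Vega, W.F., Kenyon-Mathieu, C.: Linear programming relaxations of maxcut. In: *Proc. SODA*, pp. 53–61 (2007)
18. Vershynin, R.: *High-Dimensional Probability*, first edition. Cambridge University Press (2018)
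19. Yoshida, Y., Zhou, Y.: Approximation schemes via Sherali-Adams hierarchy for dense constraint satisfaction problems and assignment problems. Preliminary version in *Proc. ITCS* (2014). Theorem numbers refer to the full version.
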